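# Learning Causal Relations between Variable Groups from Groupwise Independencies

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the variables of a Bayesian network are divided into known groups, the conditional independencies between the groups can sometimes be expressed by a group DAG. We determine what such a DAG says about the causes of a group, allowing groups to cause each other. For every group DAG and every target group, we characterize the sets of groups that can be the causes of the target. Two graphical rules then find all pairwise causal relations that follow from the groupwise independencies, in $O(k^4)$ time for $k$ groups. This corrects the v-structure theorem of Parviainen and Kaski, replaces it by a necessary and sufficient condition, and answers their question about the Meek rules. Our rules are sound for all group sizes. They are complete when the sizes are unspecified or at least $k^3$, and this bound cannot be made subquadratic. With arbitrary prescribed sizes the problem is coNP-hard.

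## 1 Introduction

The structure of a Bayesian network is a directed acyclic graph (DAG). It encodes conditional independencies, and under standard assumptions it also has a causal meaning. For individual variables the link between the two is well understood: the v-structures and the Meek rules give exactly the arcs that the independencies determine [6, 10].

In many applications the objects of interest are groups of variables, such as the genes of a pathway or the measurements from one brain region. Parviainen and Kaski [8] studied *group DAGs*, which express the conditional independencies between groups. A group DAG need not be a causal graph. For instance, two groups can affect each other through different variables.

Their central result on causality states that the arcs of a v-structure in a group DAG are causal [8, Theorem 7]. They also gave an example intended to show that the first Meek rule fails for groups, and they left open whether the rules apply under special conditions.

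In this paper we solve the problem for an arbitrary group DAG. Our main theorem describes all possible sets of causes of a group (Section 3.2). It covers conclusions of the form "$A$ causes $B$" as well as disjunctions such as "$A$ or $E$ causes $B$". It also changes the earlier picture in both directions. Some v-structures are not causal, so the v-structure theorem needs an extra hypothesis. On the other hand, many arcs found by the Meek rules are causal, including the arc in the earlier example (Section 3.3).

We then give a polynomial-time algorithm (Section 4.1) and analyze the role of group sizes (Section 4.2). We also settle the case left open in [8] on when groupwise faithfulness implies faithfulness (Section 3.1).

### 1.1 Related Work

The model and the question are due to Parviainen and Kaski [8]. We borrow two of their devices: exclusive-or distributions, and reversed copies of paths placed on spare variables of the groups.

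Wahl, Ninad and Runge [11] study when Markov properties and faithfulness pass from variables to groups. They point out that the Meek rules are sound if the true graph of groups is acyclic and the distribution is faithful to it. We do not assume that this graph is acyclic.

Anand et al. [1] introduced cluster DAGs for identifying causal effects. A sound and complete discovery algorithm for clusters was given in [2]. It handles independence structures that no group DAG expresses, but it requires a partition that creates no cycles between clusters. It therefore does not answer the question studied here.

Yvernes et al. [12] allow cycles between clusters. They take the causal cluster graph as given and show that three variables per cluster suffice for their causal calculus. In our problem the causal graph is unknown, and no constant group size suffices.

## 2 Preliminaries

### 2.1 Bayesian Networks

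Every node is its own ancestor and descendant. We write $\mathrm{An}(U,V,\dots)$ for the set of nodes that are ancestors of at least one listed node. A set is *ancestral* if it contains the ancestors of its members. The subgraph of $H$ induced by a set $M$ is $H[M]$.

A *walk* may repeat nodes and arcs, and may traverse arcs in either direction. An inner position of a walk is a *collider* if both incident arcs point to it. All other positions, including the ends, are non-colliders. A walk is *$S$-open* if all its colliders are in $S$ and all its non-colliders are outside $S$.

We use the following known facts.

- Two nodes outside $S$ are d-connected given $S$ if and only if an $S$-open walk joins them [4].
- Every DAG has a faithful distribution on binary variables [7].
- Two DAGs are Markov equivalent if and only if they have the same skeleton and v-structures [10].

The last fact gives the following *reorientation rule*. Two DAGs with the same skeleton are Markov equivalent if each node either has the same parents in both or has at most one parent in both.

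We also need a special case of the moralization criterion.

**Lemma 1** ([5]). *Let $M$ be an ancestral set and let $U,V\in M$ be distinct. Then $U$ and $V$ are d-connected given $M\setminus\{U,V\}$ if and only if they are adjacent or have a common child in $M$.*

An arc is *compelled* if it occurs in every Markov equivalent DAG. The compelled arcs are those obtained from the v-structures by applying three rules exhaustively [6]:

- R1: orient $V-Z$ as $V\to Z$ if $U\to V$ and $U,Z$ are nonadjacent.
- R2: orient $U-V$ as $U\to V$ if $U\to Z\to V$.
- R3: orient $U-V$ as $U\to V$ if $U-X\to V$ and $U-Y\to V$ with $X,Y$ nonadjacent.

### 2.2 Variable Groups

A *grouping* $W$ partitions the nodes of a *variable DAG* $G$ into $k$ nonempty groups. The *label* of a variable is its group. Conditioning on a set of groups means conditioning on all their variables. A *group DAG* $H$ is a DAG on $W$. A distribution is *groupwise faithful* to $H$ if its conditional independencies between groups are exactly the d-separations of $H$.

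We call a grouped variable DAG $G$ a *realization* of $H$ if, for all distinct groups $P,Q$ and all $S\subseteq W\setminus\{P,Q\}$, the groups $P$ and $Q$ are d-connected given $S$ in $G$ exactly when they are in $H$. This is groupwise Markov equivalence in the terminology of [8]. Group sizes are unrestricted unless we say otherwise.

Every arc between different groups of a realization joins groups that are adjacent in $H$. This follows from Lemma 1 with $M=\mathrm{An}(U,V)$.

## 3 Groupwise Independencies

### 3.1 Groupwise Faithfulness

Theorems 3 and 4 of [8] decide whether groupwise faithfulness implies faithfulness, except when the largest groups have size 2 and have neighbors only of size 1. We first fill this gap.

**Theorem 2.** *Fix a grouping and a group DAG $H$. Every distribution that is groupwise faithful to $H$ is faithful to some variable DAG if and only if all groups have size at most 2 and no group of size 2 has a neighbor in $H$.*

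*Proof.* By the two cited theorems, it remains to give a counterexample when a group $A=\{a,a'\}$ has a neighbor $B$. Take binary variables $(z_U)_{U\in W}$ faithful to $H$. Let each group $U\ne A$ consist of $z_U$ and independent fair coins. Let $a$ be another independent fair coin, and put $a'=a\oplus z_A$.

Each group $U$ is a one-to-one function of $z_U$ and private coins, so the distribution is groupwise faithful to $H$. Each of $a$ and $a'$ is independent of $z_B$, but the pair $(a,a')$ is not. No DAG has these d-separations. ∎

### 3.2 Causal Interpretation

As in [8], we assume that the distribution is faithful to a causal variable DAG $G$ without hidden variables, and groupwise faithful to $H$. We have access only to the groupwise independencies. The candidates for $G$ are then exactly the realizations of $H$. We use the graphical form of group causality from [8].

**Definition 3 (Group causes).** A group $A\ne B$ is a *cause* of $B$ in $G$ if a directed path leads from a variable of $A$ to a variable of $B$. It is a *direct cause* if some such path is a single arc.

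Let $X$ and $Y$ be distinct nonadjacent groups. Conditioning on a descendant $B$ of one of their common children can make them dependent. In a realization, this dependence must enter $B$ along an arc. The next definition lists the places where it can enter.

**Definition 4 (Gates and support).** Extend $H$ by a parentless node $\rho$ whose children are the common children of $X$ and $Y$. Let $D(X,Y)$ be the set of groups that are descendants of $\rho$. The *gate* $R(X,Y,B)$ is the smallest set of neighbors of $B$ in the extended graph that contains

1. every parent of $B$ in $D(X,Y)\cup\{\rho\}$, and
2. every neighbor of $B$ that is a child of a member of the set.

A set $T\subseteq W\setminus\{B\}$ *supports* $B$ if every nonempty gate $R=R(X,Y,B)$ satisfies
$$T\cap R\neq\emptyset\qquad\text{or}\qquad \big(\rho\in R\ \text{ and }\ X,Y\in T\big).$$

The gate is nonempty exactly when $B\in D(X,Y)$. It contains $\rho$ exactly when $X\to B\leftarrow Y$, and its other members lie in $D(X,Y)$. Supersets of supporting sets are supporting.

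We can now state the main theorem. It is proved in Appendix A.

**Theorem 5.** *Let $H$ be a group DAG on $k$ groups, let $B$ be a group, and let $T\subseteq W\setminus\{B\}$.*

*(i) In every realization of $H$, the set of direct causes of $B$ supports $B$.*

*(ii) If $T$ supports $B$, then $H$ has a realization in which every cause of $B$ belongs to $T$.*

*(iii) $T$ is exactly the set of causes of $B$ in some realization if and only if $T$ supports $B$ and every member of $T$ has a common ancestor with $B$ in $H[T\cup\{B\}]$.*

*The realizations in (ii) and (iii) can be constructed in polynomial time, with at most $k^3$ variables in each group.*

Isolated variables can be added freely. Hence the theorem also holds for any prescribed group sizes that are all at least $k^3$.

For a pair of groups, the theorem reduces to two rules.

**Theorem 6.** *For distinct groups $A$ and $B$, the following are equivalent.*

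1. *$A$ is a cause of $B$ in every realization of $H$.*
2. *$A$ is a direct cause of $B$ in every realization of $H$.*
3. *$H$ contains $A\to B$, and at least one of the following holds.*
   - *(G1) There is a v-structure $A\to B\leftarrow C$ such that no other common child of $A$ and $C$ is an ancestor or a child of $B$.*
   - *(G2) $A$ and $B$ have no common child, and there are distinct nonadjacent $X,Y$, not both parents of $B$, such that $A$ is the only parent of $B$ in $D(X,Y)$.*

*Proof.* Put $T=W\setminus\{A,B\}$. If $T$ supports $B$, then statements 1 and 2 fail by Theorem 5(ii). Otherwise both hold by Theorem 5(i). So we must show that statement 3 holds exactly when $T$ does not support $B$.

Suppose $T$ violates the condition at a nonempty gate $R=R(X,Y,B)$. Then $R\subseteq\{A,\rho\}$. If $\rho\in R$, the violation requires $A\in\{X,Y\}$, and then $A\notin D(X,Y)$. Thus there are exactly two kinds of violation: $R=\{\rho\}$ with $A\in\{X,Y\}$, and $R=\{A\}$.

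We have $R=\{\rho\}$ exactly when $B$ is a common child of $X$ and $Y$, no parent of $B$ is in $D(X,Y)$, and no common child is a neighbor of $B$. A parent of $B$ lies in $D(X,Y)$ exactly when another common child is an ancestor of $B$. This gives (G1).

We have $R=\{A\}$ exactly when $B$ is not a common child, $A$ is its only parent in $D(X,Y)$, and no child of $A$ is a neighbor of $B$. Children of $A$ lie in $D(X,Y)$, so such a neighbor could only be a child of $B$. This gives (G2). ∎

In particular, every causal relation that can be inferred is a direct one.

### 3.3 V-structures and the Meek Rules

Theorem 7 of [8] asserts that $A$ causes $B$ whenever some set without $B$ separates $A$ from a group $C$, and no set containing $B$ does. The following example shows that a further hypothesis is needed.

Let $H$ have the arcs
$$A\to B\leftarrow C,\qquad A\to E\leftarrow C,\qquad B\to E.$$
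Its only independence is the marginal independence of $A$ and $C$, so the hypothesis above holds. Take $A=\{a\}$, $B=\{b_1,b_2\}$, $C=\{c\}$ and $E=\{e_1,e_2\}$. Let $G$ have the arcs
$$a\to e_1\leftarrow c,\qquad a\leftarrow e_2\to b_1\leftarrow c,\qquad b_2\to a.$$

Every pair of groups other than $A,C$ is joined by an arc. The variables $a$ and $c$ have no common ancestor. They are d-connected by the first path given $\{E\}$ or $\{B,E\}$, and by the second path given $\{B\}$. Thus $G$ realizes $H$. However, the only proper descendant of $a$ is $e_1$, so intervening on $A$ does not affect $B$.

Here $R(A,C,B)=\{\rho,E\}$. Theorem 5 gives the correct conclusion: either $E$ is a direct cause of $B$, or both $A$ and $C$ are.

Next, consider Figure 3 of [8], whose group DAG is $S\to U\leftarrow T$ together with $U\to V$. Its variable DAG is meant to show that $U$ need not cause $V$. It has three components:
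$$v_1\to u_1\to s_1,\qquad s_2\to u_2\leftarrow t_1,\qquad v_2\to u_3\to t_2.$$
This graph separates $S$ from $T$ given $V$, whereas the group DAG does not. It is therefore not a realization. In fact (G2) applies, and $U$ is a direct cause of $V$ in every realization.

The warning in [8] about the Meek rules is nevertheless justified. In each DAG below, the named rule orients $A\to B$, but neither (G1) nor (G2) holds.

| Rule | Arcs besides $A\to B$ |
|---|---|
| R1 | $X\to A\leftarrow Y$ and $A\to E\leftarrow B$ |
| R2 | $X\to Z\leftarrow A$ and $Z\to B$ |
| R3 | $X\leftarrow A\to Y$ and $X\to B\leftarrow Y$ |

All these failures involve triangles, and this is unavoidable.

**Corollary 7.** *Let $A\to B$ be an arc that lies on no triangle of the skeleton of $H$. Then $A$ causes $B$ in every realization if and only if the arc is compelled.*

*Proof.* Every DAG that is Markov equivalent to $H$ is a realization with singleton groups. So "only if" follows from Theorem 6.

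Conversely, suppose first that $B$ has parents other than $A$. Let $C$ be the last of them in a topological order. As there is no triangle, $A\to B\leftarrow C$ is a v-structure and $A,B$ have no common child. If another common child of $A$ and $C$ were an ancestor of $B$, some parent of $B$ would be a proper descendant of both $A$ and $C$. This contradicts the choice of $C$, so (G1) holds.

Now suppose that $A$ is the only parent of $B$. By induction over applications of R1–R3, the head of every compelled arc is a descendant of the middle node of a v-structure. Hence $B\in D(X,Y)$ for some $X,Y$, and (G2) holds. ∎

## 4 Learning Group Causes

### 4.1 Unspecified Group Sizes

Under groupwise faithfulness, a group DAG can be learned up to Markov equivalence by the PC algorithm [8, 9]. Equivalent group DAGs have the same realizations, so any of them may serve as the input below.

**Algorithm 1: FindGroupCauses**

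*Input:* a group DAG $H$. *Output:* a set of ordered pairs of groups.

1. Record which pairs of groups have a common child.
2. For each pair of distinct nonadjacent groups $X,Y$, compute the set $J$ of their common children and the set $D=D(X,Y)$. Then, for each $B\in D$:
   - if $B\in J$, no parent of $B$ is in $D$, and no child of $B$ is in $J$, output $(X,B)$ and $(Y,B)$;
   - if $B\notin J$, $B$ has exactly one parent $A$ in $D$, and $A,B$ have no common child, output $(A,B)$.

**Theorem 8.** *Algorithm 1 runs in $O(k^4)$ time. It outputs $(A,B)$ if and only if $A$ causes $B$ in every realization of $H$.*

*Proof.* The two tests are (G1) and (G2), so correctness follows from Theorem 6. Step 1 takes $O(k^3)$ time. Step 2 takes $O(k^2)$ time for each of $O(k^2)$ pairs. ∎

### 4.2 Prescribed Group Sizes

The output of Algorithm 1 is valid for all group sizes, and it is complete if all sizes are at least $k^3$. Small groups can force further causal relations. The next two theorems show that no subquadratic size guarantees completeness, and that finding all further relations is hard. They are proved in Appendix B.

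**Theorem 9.** *For every $m\ge2$ there is a group DAG on $2m+3$ groups, with nonadjacent groups $A$ and $B$, such that $A$ causes $B$ in every realization with $|A|<m^2$.*

**Theorem 10.** *Given a group DAG $H$, groups $A$ and $B$, and all group sizes in unary, it is coNP-hard to decide whether $A$ causes $B$ in every realization with those sizes.*

## 5 Discussion

We have characterized the possible sets of causes of a group, given the groupwise independencies. No acyclicity assumption between groups is needed. Compelled arcs outside triangles are always causal, and Theorem 6 decides all other cases.

Our results assume exact independence information, both forms of faithfulness, and the absence of hidden variables. They treat one target group at a time, and we do not describe the joint constraints on the causes of several targets. The smallest group size that guarantees completeness lies between $\Omega(k^2)$ and $k^3$. Its exact order remains open.

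## References

[1] T. V. Anand, A. H. Ribeiro, J. Tian, and E. Bareinboim. Causal effect identification in cluster DAGs. In *AAAI*, 2023.

[2] T. V. Anand, A. H. Ribeiro, J. Tian, G. Hripcsak, and E. Bareinboim. Causal discovery over clusters of variables in Markovian systems. In *NeurIPS*, 2025.

[3] R. M. Karp. Reducibility among combinatorial problems. In *Complexity of Computer Computations*, pages 85–103, 1972.

[4] J. T. A. Koster. Marginalizing and conditioning in graphical models. *Bernoulli*, 8:817–840, 2002.

[5] S. L. Lauritzen, A. P. Dawid, B. N. Larsen, and H.-G. Leimer. Independence properties of directed Markov fields. *Networks*, 20:491–505, 1990.

[6] C. Meek. Causal inference and causal explanation with background knowledge. In *UAI*, pages 403–410, 1995.

[7] C. Meek. Strong completeness and faithfulness in Bayesian networks. In *UAI*, pages 411–418, 1995.

[8] P. Parviainen and S. Kaski. Learning structures of Bayesian networks for variable groups. *International Journal of Approximate Reasoning*, 88:110–127, 2017. arXiv:1508.07753.

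[9] P. Spirtes, C. Glymour, and R. Scheines. *Causation, Prediction, and Search*. Second edition, 2000.

[10] T. S. Verma and J. Pearl. Equivalence and synthesis of causal models. In *UAI*, pages 255–270, 1990.

[11] J. Wahl, U. Ninad, and J. Runge. Foundations of causal discovery on groups of variables. *Journal of Causal Inference*, 12, 2024. arXiv:2306.07047.

[12] C. Yvernes, E. Devijver, A. H. Ribeiro, M. Clausel, and E. Gaussier. Relaxing partition admissibility in Cluster-DAGs: a causal calculus with arbitrary variable clustering. arXiv:2511.01396, 2025.

## Appendix A. Proof of Theorem 5

We first prove two lemmas that restrict all realizations, and then two that construct realizations. Fix a topological order of $H$. The *earliest* of several labels is the first in this order. Parents, children and ancestors of groups always refer to $H$.

**Lemma 11.** *In every realization $G$, the direct causes of $B$ support $B$.*

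*Proof.* Fix $X,Y$ with $B\in D=D(X,Y)$, and let $R=R(X,Y,B)$. The set $W\setminus D$ is ancestral. It contains $X$ and $Y$ but none of their common children. By Lemma 1, the set $S=W\setminus(D\cup\{X,Y\})$ separates $X$ and $Y$.

The set $S\cup\{B\}$ does not separate them, since we can walk from $X$ through a common child down to $B$ and back up to $Y$. Let $\omega$ be a shortest $(S\cup\{B\})$-open walk from $X$ to $Y$ in $G$. It has a collider labelled $B$, because it is not $S$-open. By minimality, no inner position is labelled $X$ or $Y$. Call the inner non-colliders of $\omega$ *free*. Their labels lie in $D\setminus\{B\}$.

**Claim.** Consider a subwalk of $\omega$ with distinct end labels $U\in(D\cup\{X,Y\})\setminus\{B\}$ and $V\in D$. Suppose that

- $V$ is not a proper ancestor of $B$;
- no free position strictly inside it has a label in $\mathrm{An}(U,V,B)\setminus\{U,V\}$;
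- if $V=B$, no position strictly inside it is labelled $B$.

Then $U$ and $V$ are adjacent in $H$.

To see this, let $M=(W\setminus D)\cup\mathrm{An}(U,V,B)$. This set is ancestral, and the subwalk is open given $M\setminus\{U,V\}$. By Lemma 1, $U$ and $V$ are adjacent or have a common child in $M$. A common child lies in $D$ and is not an ancestor of $U$ or $V$. By the first assumption, it is not an ancestor of $B$ either. So it is outside $M$, which proves the claim.

An *approach* is a subwalk of $\omega$, read in either direction, from a free position with some label $U$ to a position labelled $B$, such that strictly inside it

- no position is labelled $B$, and
- no free position has a label in $\mathrm{An}(U,B)$.

By the claim, the starting label of an approach is a neighbor of $B$. We next find an approach whose starting label is in $R$.

*Case 1: some free position has a label in $\mathrm{An}(B)$.* Choose such a position and a position labelled $B$ as close together as possible. They bound an approach. Its starting label is both a neighbor and an ancestor of $B$. It is thus a parent of $B$ in $D$, and belongs to $R$.

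*Case 2: no free position has a label in $\mathrm{An}(B)$.* Note that $X,Y\in\mathrm{An}(B)$. Apply the claim between each end of $\omega$ and the nearest position labelled $B$. Since $B\in D$, this gives $X\to B\leftarrow Y$, so $\rho\in R$.

If there are no free positions, then $\omega$ has the form $x\to b\leftarrow y$. Both $X$ and $Y$ are then direct causes, and the condition for this gate holds.

Otherwise let $U$ be the earliest label of a free position. Apply the claim between each end of $\omega$ and a position labelled $U$. This gives $X\to U\leftarrow Y$. A closest pair of positions labelled $U$ and $B$ bounds an approach. Hence $U$ is a neighbor of $B$ and a child of $\rho$, so $U\in R$.

Now take a shortest approach whose starting label $U$ is in $R$, and call its ends $u$ and $b$. Suppose it has more than one arc. The position next to the collider $b$ is then free and strictly inside it. Let $V$ be the earliest label of a free position strictly inside it, and let $v$ be the position with that label closest to $b$.

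The subwalk from $v$ to $b$ is an approach, so $V$ is a neighbor of $B$. Since $V\notin\mathrm{An}(U,B)$, the claim applies to the subwalk from $u$ to $v$ and gives $U\to V$. Thus $V\in R$, which contradicts minimality.

The approach is therefore a single arc, and it points into the collider $b$. Hence $U\in R$ is a direct cause of $B$. ∎

**Lemma 12.** *If a collider-free walk in a realization has label set $L$, then its end labels have a common ancestor in $H[L]$.*

*Proof.* Split the walk at a position with the earliest label $Z$. It suffices to prove that if a collider-free walk starts with its earliest label $Z$, then a directed path of $H$ leads from $Z$ to its final label using only labels of the walk.

We use induction on the length. By cutting at the last occurrence of $Z$, we may assume that $Z$ occurs only at the start. A walk without arcs needs no argument. Otherwise let $V$ be the earliest remaining label, occurring at position $v$. The part up to $v$ is open given $\mathrm{An}(Z,V)\setminus\{Z,V\}$. Lemma 1 gives $Z\to V$. Now apply the induction hypothesis to the part starting at $v$. ∎

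Our construction will use arcs from children of $B$ into $B$. The next lemma shows when these create no new dependencies. We call an arc a *copy* if the labels of its ends form an arc of $H$ with the same direction.

**Lemma 13.** *Let $G^\circ$ be a grouped DAG in which every arc is a copy, except for the arcs into certain childless nodes labelled $B$, called special. Suppose each special node $b$ is associated with a directed path $E_1\to\dots\to E_t$ of children of $B$, with $t\ge1$. Suppose also that every arc into $b$ ends a path*
$$a\to e_1\to\dots\to e_t\to b,$$
*where the label of $a$ is a parent of $B$, and each $e_i$ has label $E_i$ and no other incident arcs. Then every groupwise d-connection of $G^\circ$ holds in $H$.*

*Proof.* Take a shortest $S$-open walk between two given distinct groups. It contains no segment $c\leftarrow u\to c$, since replacing that segment by $c$ preserves openness.

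Consider a visit to a special node $b$. On each side of the visit, the walk climbs one of the displayed paths until it reaches $a$ or ends. Call the side *complete* if it reaches $a$. The positions on the climb, other than $b$, are non-colliders, so their labels are outside $S$.

Suppose some visit has no complete side. Then the end labels of the whole walk are either $B$ and some $E_i$, or some $E_i$ and $E_j$ with $i<j$. In the first case they are adjacent. In the second, $E_i\to\dots\to E_j$ is $S$-open in $H$.

Otherwise, replace all nodes by their labels and modify each visit as follows. Here $A$ and $A'$ are the labels at the tops of complete sides.

- If both sides are complete, replace the segment between their tops by $A\to B\leftarrow A'$.
- If one side is complete and $b$ is an end of the walk, use $A\to B$.
- If one side is complete and the other ends at label $E_i$, use $A\to E_1\to\dots\to E_i$.

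The segments of different visits share no step of the walk, and each replacement keeps the arcs at $A$ and $A'$ pointing away from them. The result is an $S$-open walk in $H$ between the same groups. ∎

**Lemma 14.** *If $T$ supports $B$, one can construct in polynomial time a realization in which every cause of $B$ lies in $T$ and every group has at most $1+(k^3-k)/2$ variables.*

*Proof.* Write $H^-$ for $H$ with $B$ deleted.

**Construction.** Call a child $E$ of $B$ *usable* if a directed path consisting of children of $B$ leads from $E$ to a member of $T$. The path may have no arcs. Fix one such path $\gamma_E$.

A *port* is one of the following sets of arcs of $H$:

- $F_0$, the arcs into $B$;
- $F_1$, the arcs from $T$ into $B$;
- $F_E$, for each usable $E$, the arcs from parents of $B$ into $E$.

For each port $F$ and arc $U\to V$, fix a directed path $\lambda(F,UV)$ that starts with this arc and ends with an arc of $F$, if one exists. All its nodes except the last are proper ancestors of $B$.

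We build a DAG $G^\circ$ from a copy $K$ of $H^-$, a node $b_0$ labelled $B$, and disjoint copies of the paths $\lambda(F,UV)$, called *$F$-legs*. To *attach* a node labelled $U$ means to add arcs from it to the copies in $K$ of all children of $U$ other than $B$.

1. Attach $b_0$, the first node of every leg, and the last node of every $F_0$-leg.
2. Merge the last nodes of all $F_1$-legs into one node $b_1$.
3. Prolong each $F_E$-leg by a private copy of the rest of $\gamma_E$. Then add an arc into a node $b_E$, labelled $B$ and shared by all $F_E$-legs.

Obtain $G$ from $G^\circ$ by reversing all arcs of the prolonged legs, except the arcs into $b_1$ and the nodes $b_E$. The arcs added by attaching are unchanged.

Both graphs are acyclic, because no arc leaves $K$, $b_1$ or any $b_E$, and the remaining nodes form disjoint paths. They are Markov equivalent by the reorientation rule.

In $G$, the only nodes labelled $B$ that have parents are $b_1$ and the nodes $b_E$. Their parents have labels in $T$ and have no parents themselves. Thus all causes of $B$ lie in $T$.

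There are at most $k+1$ ports and $k(k-1)/2$ arcs. Each prolonged leg uses each label at most once, and so does $K\cup\{b_0\}$. This gives the size bound. All paths can be found by graph search.

It remains to show that $G^\circ$ realizes $H$. By Lemma 13, with the nodes $b_E$ special, it has no extra d-connections. We show that none is missing.

**Claim.** Let $\alpha$ be a walk in $H$ from a group $P$ whose last step follows an arc of a port $F$ forwards. Suppose that $\alpha$ without its last node is an $S$-open walk in $H^-$. Then $G^\circ$ has a walk from $P$ that ends by traversing an unprolonged $F$-leg, and that is $S$-open once its last node is removed.

To see this, let $U_0\to\dots\to U_m$ be the maximal directed final segment of $\alpha$. None of $U_0,\dots,U_{m-1}$ is in $S$. Let $i<m$ be the largest index such that $i=0$ or $U_i$ has a descendant in $S$ within $H^-$.

If $i>0$, insert a detour that goes from $U_i$ down a directed path of $H^-$ to its first node in $S$, and then back. This preserves openness. In either case, the occurrence of $U_i$ at the start of the final segment $U_i\to\dots\to U_m$ now starts the walk or is preceded by a child of $U_i$.

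Copy the part before this occurrence into $K$. Then continue from the attached first node of the leg $\lambda(F,U_iU_{i+1})$ along that leg. If $i+1=m$, the leg is a single arc. Otherwise the labels of its inner nodes are descendants of $U_{i+1}$ in $H^-$, so they are outside $S$ by the choice of $i$. This proves the claim.

Now let $P$ and $Q$ be joined by an $S$-open walk in $H$. If some such walk avoids $B$, we copy it into $K$. So assume that all of them visit $B$.

*Case 1: $B\notin S$.* Take such a walk. Consider its part from $P$ to the first visit to $B$, and its part from $Q$ back to the last visit.

If a part ends with an arc into $B$, the claim replaces it by a walk to the last node of an $F_0$-leg. If it does not, it can be copied, using $K$, so that it ends at any attached node labelled $B$.

If at most one part ends with an arc into $B$, we can therefore join the two at a common node. That node is a non-collider, so the resulting walk is $S$-open.

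If both do, the two visits are different, since $B\notin S$. The walk leaves the first visit along an arc out of $B$. By acyclicity it meets a collider before returning, so $B$ has a descendant in $S$. Join the two attached leg ends through $K$, by descending a directed path from $B$ to its first node in $S$ and climbing back.

*Case 2: $B\in S$.* Consider pairs of $S$-open walks in $H^-$, a walk $\alpha$ from $P$ to some $X$ and a walk $\beta$ from $Q$ to some $Y$, such that $X$ and $Y$ have a common child in $\mathrm{An}(B)$. We allow $X=Y$ and walks without arcs. Such a pair exists: cut an open walk just before its first visit to $B$ and just after its last. Choose a pair of minimum total length.

We show that $X$ and $Y$ are distinct and nonadjacent.

- Suppose $X=Y$. Joining the walks cannot give an open walk, since it would avoid $B$. So both walks end with arcs into $X$. Removing these arcs gives a shorter pair with common child $X$.
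- Suppose $X\to Y$. Joining the walks by this arc cannot give an open walk. So $\beta$ ends with an arc into $Y$. Removing it gives a shorter pair with common child $Y$. The case $Y\to X$ is symmetric.

Thus $R=R(X,Y,B)$ is defined and nonempty, and we can use the support condition.

If $\rho\in R$ and $X,Y\in T$, extend $\alpha$ and $\beta$ by their arcs into $B$. The claim, applied with $F_1$, gives two walks that meet in a collider at $b_1$. Their union is $S$-open.

Otherwise $T\cap R\ne\emptyset$. We choose a directed path $\delta$ in $H^-$ that starts at a common child of $X$ and $Y$.

(a) If $T\cap R$ contains a parent of $B$, let $\delta$ end at that parent. This is possible because the parent lies in $D(X,Y)$.

(b) Otherwise $T\cap R$ contains a child of $B$. By Definition 4, it is reached from a parent of $B$ in $D(X,Y)\cup\{\rho\}$ by a directed path through neighbors of $B$. Let $E$ be the first child of $B$ on that path. All later nodes are children of $B$ by acyclicity, so $E$ is usable. The predecessor of $E$ is either $\rho$ or a parent of $B$ in $D(X,Y)$. In the first case, $X$ and $Y$ are parents of both $B$ and $E$, and we put $\delta=\gamma_E$. In the second, let $\delta$ run from a common child to that predecessor and continue along $\gamma_E$.

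The path $\delta$ avoids $S$. Otherwise we could join $\alpha$ and $\beta$ by descending $\delta$ to its first node in $S$ and climbing back, which would give an open walk avoiding $B$.

In case (a), extend both $\alpha$ and $\beta$ along $\delta$ and into $B$, and apply the claim with $F_1$. In case (b), extend both along $\delta$ as far as $E$, apply the claim with $F_E$, and continue along the copies of $\gamma_E$. The two walks meet in a collider at $b_1$ or $b_E$, respectively. Since $B\in S$, they form an $S$-open walk from $P$ to $Q$. ∎

*Proof of Theorem 5.* Parts (i) and (ii) are Lemmas 11 and 14.

For (iii), suppose $T$ is the set of causes of $B$ in a realization. It contains the direct causes, so it supports $B$. A directed path from a group $A\in T$ to $B$ uses only labels in $T\cup\{B\}$. Lemma 12 gives the required common ancestor.

Conversely, suppose both conditions hold, and take $G^\circ$ and $G$ from Lemma 14. For each $A\in T$, choose a collider-free path between $A$ and $B$ in $H[T\cup\{B\}]$. Add a separate copy of it to $G^\circ$. By Lemma 13, the result is still a realization. Add the same paths to $G$, but direct each from $A$ to $B$. The reorientation rule shows that this is a realization too, and its set of causes of $B$ is exactly $T$. Each group has at most $k+(k^3-k)/2\le k^3$ variables. ∎

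## Appendix B. Proofs of Theorems 9 and 10

*Proof of Theorem 9.* Let $H$ have the arcs $V_i\to U_j$ and $U_j\to A$ for all $1\le i,j\le m$, together with $A\to Z\to B$. It has the following separations:

- (a) distinct groups $V_i,V_l$ are marginally separated;
- (b) distinct groups $U_j,U_l$ are separated given $\{V_1,\dots,V_m\}$;
- (c) $V_i$ and $A$ are separated given $\{U_1,\dots,U_m\}$.

Let $G$ be a realization in which $A$ does not cause $B$. Fix $i,j$, and let $S$ consist of all groups $V_l$ and $U_l$ except $V_i$ and $U_j$. Then $V_i$ and $B$ are d-connected given $S$. Take a shortest $S$-open walk from $V_i$ to $B$ in $G$. Only its first position lies in $V_i$, so its second lies in some $U_l$.

If $l\ne j$, the second position is a collider. The third is then a non-collider and must lie in $A$, contrary to (c). Hence $l=j$.

Suppose the walk has a collider. If the first collider lies in some $V_l$, the walk up to it contradicts (a). If it lies in some $U_l$, the walk from the second position up to it contradicts (b). So the walk is collider-free.

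The walk can leave $U_j$ only by entering $A$. Let $a_{ij}$ be its first node in $A$. The part from $a_{ij}$ to $B$ is not directed towards $B$. Since there are no colliders, the earlier part is a directed path from $a_{ij}$ through $U_j$ to $V_i$.

If $a_{ij}=a_{i'j'}$, the two directed paths form a collider-free walk. By (a), $i=i'$. Removing the two ends and applying (b) gives $j=j'$. Thus $|A|\ge m^2$. ∎

*Proof of Theorem 10.* We reduce from Set Cover, which is NP-complete [3]. An instance consists of sets $L_1,\dots,L_n$ with union $\{1,\dots,m\}$ and a bound $s\le n$. By taking three disjoint copies, we may assume that $s$ and the minimum cover size are multiples of 3.

Let $H$ have the $k=m+n+2$ groups $A,B,C_1,\dots,C_m,E_1,\dots,E_n$. Its arcs are

- $A\to B$, and $C_j\to B$ for all $j$;
- $C_i\to C_j$ for $i<j$;
- $A\to E_t$ and $B\to E_t$ for all $t$;
- $C_j\to E_t$ for $j\in L_t$.

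Prescribe size $s+2$ for $B$ and size $k$ for every other group. We show that a cover of size at most $s$ exists if and only if $A$ fails to cause $B$ in some realization with these sizes.

Suppose there is such a realization. We have
$$R(A,C_j,B)=\{\rho\}\cup\{E_t: j\in L_t\}.$$
By Lemma 11, the sets $L_t$ for which $E_t$ is a direct cause of $B$ form a cover. Distinct groups $E_t,E_u$ are separated given all other groups, so they cannot have arcs into the same variable of $B$. The cover thus has size at most $s+2$. By divisibility, the minimum cover size is at most $s$.

Conversely, take a cover of size at most $s$. Start $G^\circ$ with a copy $K$ of $H$ without the arc $A\to B$, and a separate copy $a_0\to b_0$ of that arc. For each $L_t$ in the cover, add a special node $b_t$ labelled $B$ and the following paths on new nodes:

- a path $a\to e\to b_t$ with labels $A,E_t,B$, together with arcs from $a$ to the copies in $K$ of all groups $E_u$;
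- for each $j\in L_t$, a path $c\to e'\to b_t$ with labels $C_j,E_t,B$.

By Lemma 13, $G^\circ$ has no extra d-connections. We check that none is missing.

Adjacent groups are joined by arcs. If $A\in S$, every $S$-open walk in $H$ avoids the parentless node $A$ and can be copied into $K$. So let $A\notin S$. Two groups $E_t,E_u$ are connected in $K$ through $A$. The remaining nonadjacent pairs have the form $(C_j,A)$ or $(C_j,E_u)$.

Suppose $B\notin S$. Then $C_j\to B\to E_u$ is open in $K$. The groups $C_j$ and $A$ are d-connected in $H$ only if some $E_t$ is in $S$, and in that case $C_j\to B\to E_t\leftarrow A$ is open in $K$.

Suppose $B\in S$, and choose $L_t$ in the cover with $j\in L_t$. If $E_t\in S$, use $C_j\to E_t\leftarrow A$ in $K$. Otherwise use $c\to e'\to b_t\leftarrow e\leftarrow a$. Either walk connects $C_j$ to $A$ and extends by one arc to $E_u$. Hence $G^\circ$ realizes $H$.

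Finally, reverse $a_0\to b_0$ and all the arcs $a\to e$ and $c\to e'$ of the added paths. By the reorientation rule, the result is a realization. The children of the variables of $A$ are now childless nodes in the groups $E_u$, so $A$ does not cause $B$. The group $B$ has at most $s+2$ variables and every other group has at most $k$. Adding isolated variables gives the prescribed sizes. ∎
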